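# A Short Proof of the Existence Conditions for Functional Observers of Time-Delay Systems with Delayed Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the existence theorem of Trinh, Nam and Fernando for functional observers of linear systems with a constant state delay $\tau$ and a constant measurement delay $h>\tau$. The theorem provides an observer under a rank condition and a stabilizability condition, and supplies a linear matrix inequality (LMI) that is sufficient for the latter. The rank condition is obtained here from one polynomial identity in the delay operators, without expanding the error dynamics. The LMI is handled by evaluating it on a single vector, without constructing a Lyapunov–Krasovskii functional. No hypothesis is added. The corresponding conditions for $h=\tau$ are recovered as well, and an example illustrates the design.

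## I. Introduction

Feedback control of a time-delay system often requires only a few linear combinations of the state. A functional observer estimates these combinations directly. When the sensors report late, the observer must also make up for a measurement delay, which need not agree with the delay in the plant.

Darouach gave rank conditions for the existence of functional observers in [1] and treated state delays in [2]. Trinh, Nam and Fernando [3] allowed delayed measurements, as well as functionals of both present and past states. Their main result, [3, Theorem 6], covers mismatched delays $h>\tau$. Its proof has two parts. First, the error dynamics are expanded into sixteen residual terms, and the resulting constraints are assembled into a matrix of $12\times10$ blocks. Second, an LMI is derived from a five-term Lyapunov–Krasovskii functional, the Wirtinger-based inequality [4] and the descriptor method [5]. The subsequent papers [6], [7] use similar term-by-term expansions for related observers.

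The present proof needs neither the expansion nor the Lyapunov–Krasovskii functional. It rests on two observations.

1. Constant delays commute with differentiation and with one another. The sixteen constraints are therefore just the two observer equations of Luenberger [8], with polynomial entries.
2. A nondecaying exponential solution is at least as large now as at any earlier time. On such a solution each of the four parts of the LMI is nonnegative, so their sum cannot be negative definite.

The underlying ideas have earlier sources. Polynomial models of delay systems appear in Morse [9]; see [10] for a survey of observer designs. The generalized-inverse parameterization of observers follows [1]. Frequency-domain readings of Lyapunov–Krasovskii conditions are given in [11]. The work closest to our stability argument is [12], which combines Bessel's inequality with quadratic separation. The integral inequality that we use is that of [4], and we include its short proof by orthogonality, as in [13].

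**Contributions:** We give a shorter proof of [3, Theorem 6], including its LMI, with the same matrices and the same family of observers. We also prove [3, Theorems 4 and 5]. No lemma of [3] is assumed. The only result quoted for the main theorem is the textbook characteristic-root criterion, and Remark 2 shows how to do without it.

**Organization:** Section II describes the system and the observers. Section III contains three lemmas. Section IV treats $h=\tau$. Section V, which does not depend on Section IV, proves the main theorem and gives an example. Section VI concludes, and the Appendix proves the stability lemma.

## II. System Description and Problem Statement

Let $h\ge\tau>0$ be constant, and let $a$ and $b$ be the delay operators
$$(af)(t)=f(t-\tau),\qquad (bf)(t)=f(t-h).$$
The plant, the measured output and the functional to be estimated are
$$\dot x=\mathcal Ax+Bu,\qquad y=\mathcal Cx,\qquad \eta=\mathcal Hx,\tag{1}$$
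where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, $\eta\in\mathbb R^s$, and
$$\mathcal A=A+aA_\tau,\qquad \mathcal C=aC_\tau+bC_h,\qquad \mathcal H=H_0+aH_\tau+bH_h .$$
All coefficient matrices are real and constant, and $s=\operatorname{rank}(H_0\ \ H_\tau\ \ H_h)$. The signal $\eta$ is the *generalized functional* of [3]. To estimate $z=Fx$, one includes it among the components of $\eta$. When $h=\tau$, we put $b=a$ and $H_h=\mathbf 0$.

The three observer structures of [3] all have the form
$$\hat\eta=w+\mathcal My,\qquad \dot w=\mathcal Nw+\mathcal Gy+\mathcal Ju,\qquad w(t)\in\mathbb R^s.\tag{2}$$
Here $\mathcal N,\mathcal G,\mathcal J,\mathcal M$ are matrix polynomials in the following monomials.

| Structure | $\mathcal N$ | $\mathcal G$ and $\mathcal J$ | $\mathcal M$ |
|---|---|---|---|
| A ($h=\tau$) | $1$ | $1,a$ | $1$ |
| B ($h=\tau$) | $1,a$ | $1,a$ | $1$ |
| C ($h>\tau$) | $1,a,b$ | $1,a,b,a^2,ab,b^2$ | $1,a,b$ |

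For instance, Structure-C has $\mathcal N=N+aN_\tau+bN_h$.

Initial functions are continuous on $[-h,0]$, and inputs are locally integrable. Values of $y$ and $u$ before time $0$ are taken to be zero in (2); they no longer enter (2) once $t\ge2h$.

The observer achieves *asymptotic estimation* if the error $e=\hat\eta-\eta$ tends to zero for all initial functions and all inputs. The problem is to achieve this with error dynamics that do not involve the plant state.

## III. Notation and Preliminaries

For a matrix $G$, we write $G^{\mathsf T}$ for the transpose, $G^*$ for the conjugate transpose, and $G^-$ for any matrix with $GG^-G=G$. We put $\operatorname{sym}(G)=G+G^{\mathsf T}$, and $\operatorname{col}$ stacks its arguments vertically. For a positive semidefinite matrix $W$, written $W\ge0$, we put $|v|_W^2=v^*Wv$.

For a matrix polynomial $\mathcal P$, let $[\mathcal P]$ be the constant matrix obtained by placing its coefficients side by side, in the order
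$$\begin{aligned}&1,\ a,\ a^2&&\text{if }h=\tau,\\ &1,\ a,\ b,\ a^2,\ b^2,\ ab,\ a^2b,\ ab^2,\ a^3,\ b^3&&\text{if }h>\tau.\end{aligned}$$
Thus $[X\mathcal P]=X[\mathcal P]$ for a constant matrix $X$.

Two standard facts are used, the second only for Structure-A.

- *Root criterion* [14]. If $\det\big(\mu I-\sum_jN_j\exp(-\mu h_j)\big)\ne0$ whenever $\Re(\mu)\ge0$, then the system $\dot e(t)=\sum_jN_je(t-h_j)$, with finitely many delays $h_j\ge0$, is asymptotically stable.
- *Hautus test* [15]. For real matrices $U$ and $V$, there is a real $Z$ with $U+ZV$ Hurwitz if and only if no complex $c\ne\mathbf 0$ satisfies $Uc=\mu c$ and $Vc=\mathbf 0$ with $\Re(\mu)\ge0$. The pair $(U,V)$ is then called detectable.

**Lemma 1.** *Let $\mathcal T=\mathcal H-\mathcal M\mathcal C$. For almost every $t\ge2h$,*
$$\dot e=\mathcal Ne+(\mathcal N\mathcal T+\mathcal G\mathcal C-\mathcal T\mathcal A)x+(\mathcal J-\mathcal TB)u.\tag{3}$$

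*Proof.* Since $e=w-\mathcal Tx$, we have $\dot e=\mathcal Nw+\mathcal G\mathcal Cx+\mathcal Ju-\mathcal T(\mathcal Ax+Bu)$. Substitute $w=e+\mathcal Tx$. ∎

As in [3], the error dynamics are called *decoupled from the plant state* if every coefficient of the polynomial multiplying $x$ in (3) is zero.

Fix one of the three structures. Let $\mathcal S$ be the stack of the blocks $\nu\mathcal H$, then $\nu\mathcal C$, then $\nu\mathcal C\mathcal A$, where $\nu$ runs through the monomials listed for $\mathcal N$, $\mathcal G$ and $\mathcal M$, respectively. Define
$$\Theta=[\mathcal S],\qquad \Upsilon=[\mathcal H\mathcal A].$$
Let $k=0,1,2$ for Structures A, B, C, respectively, and let $(h_0,h_1,h_2)=(0,\tau,h)$. For $0\le j\le k$, let $U_j$ and $V_j$ consist of columns $js+1,\dots,(j+1)s$ of $\Upsilon\Theta^-$ and $I-\Theta\Theta^-$, respectively.

**Lemma 2.** *An observer of the chosen structure with error dynamics decoupled from the plant state exists if and only if*
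$$\operatorname{rank}\begin{pmatrix}\Upsilon\\ \Theta\end{pmatrix}=\operatorname{rank}(\Theta).\tag{4}$$
*In that case the attainable coefficients of $\mathcal N$ are exactly $U_j+ZV_j$, $0\le j\le k$, with $Z$ arbitrary. For each $Z$ there is such an observer whose error satisfies, for every input,*
$$\dot e(t)=\sum_{j=0}^k(U_j+ZV_j)\,e(t-h_j)\tag{5}$$
*for $t>2h$.*

*Proof.* Put $\bar{\mathcal G}=\mathcal G-\mathcal N\mathcal M$. In each row of the table, $\mathcal N\mathcal M$ and $\mathcal TB$ contain only monomials allowed for $\mathcal G$ and $\mathcal J$. Hence $\bar{\mathcal G}$ may replace $\mathcal G$ as a free parameter, and the choice $\mathcal J=\mathcal TB$ is allowed.

Let $X$ be the block row of the coefficients of $\mathcal N$, $\bar{\mathcal G}$ and $\mathcal M$, in the order of the table. Then
$$\mathcal N\mathcal T+\mathcal G\mathcal C-\mathcal T\mathcal A=\mathcal N\mathcal H+\bar{\mathcal G}\mathcal C+\mathcal M\mathcal C\mathcal A-\mathcal H\mathcal A=X\mathcal S-\mathcal H\mathcal A .\tag{6}$$
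Decoupling therefore means $X\Theta=\Upsilon$. This is solvable exactly when the rows of $\Upsilon$ lie in the row space of $\Theta$, which is (4). In that case $\Upsilon\Theta^-\Theta=\Upsilon$, so
$$X=\Upsilon\Theta^-+Z(I-\Theta\Theta^-)\tag{7}$$
is a solution for every $Z$. Every solution $X$ has this form, with $Z=X$.

The first $k+1$ blocks of (7) are $U_j+ZV_j$. With $\mathcal J=\mathcal TB$, equation (3) becomes (5). It holds for all $t>2h$ because $e$ is locally absolutely continuous there and the right side is continuous. ∎

To state the LMI, let $k\ge1$ and partition the identity matrix into block columns of width $s$:
$$I_{(2k+2)s}=(v_0\ \cdots\ v_k\ \ \bar v_1\ \cdots\ \bar v_k\ \ v_d).$$
For $1\le j\le k$, put
$$\delta_j=h_j-h_{j-1},\qquad \sigma_j=v_{j-1}-v_j,\qquad \rho_j=v_{j-1}+v_j-2\bar v_j,$$
and define
$$\Pi_1=(v_0\ \ \delta_1\bar v_1\ \cdots\ \delta_k\bar v_k),\qquad \Pi_2=(v_d\ \ \sigma_1\ \cdots\ \sigma_k),$$
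$$E_1=\sum_{j=0}^kU_jv_j^{\mathsf T}-v_d^{\mathsf T},\qquad E_2=\sum_{j=0}^kV_jv_j^{\mathsf T}.$$

**Lemma 3.** *Let $P,Q_j,R_j\ge0$, a nonsingular $S$, and $Y$ be real matrices of compatible sizes, and let $\lambda\in\mathbb R$. Assume that*
$$\Omega:=\Omega_1+\Omega_2+\Omega_3+\Omega_4<0,\tag{8}$$
*where*
$$\begin{aligned}
\Omega_1&=\operatorname{sym}(\Pi_1P\Pi_2^{\mathsf T}),\\
\Omega_2&=\sum_{j=1}^k\big(v_{j-1}Q_jv_{j-1}^{\mathsf T}-v_jQ_jv_j^{\mathsf T}\big),\\
\Omega_3&=\sum_{j=1}^k\Big(\delta_jv_dR_jv_d^{\mathsf T}-\frac1{\delta_j}\big(\sigma_jR_j\sigma_j^{\mathsf T}+3\rho_jR_j\rho_j^{\mathsf T}\big)\Big),\\
\Omega_4&=\operatorname{sym}\big((\lambda v_0+v_d)(SE_1+YE_2)\big).
\end{aligned}$$
*Then (5) is asymptotically stable for $Z=S^{-1}Y$.*

The proof is given in the Appendix.

**Remark 1.** For $k=2$ and $k=1$, inequality (8) is the LMI of [3, Lemma 3] and [3, Lemma 4], respectively. Our $S$ and $Y$ are the multipliers called $M$ and $G$ there. In [3] the matrices $P,Q_j,R_j$ are required to be positive definite, which is a special case of our assumption.

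## IV. Existence of Functional Observers for the Case $h=\tau$

For Structure-A, $\mathcal S=\operatorname{col}(\mathcal H,\mathcal C,a\mathcal C,\mathcal C\mathcal A)$. With $C=C_\tau+C_h$, this gives
$$\Theta=\begin{pmatrix}H_0&H_\tau&\mathbf 0\\ \mathbf 0&C&\mathbf 0\\ \mathbf 0&\mathbf 0&C\\ \mathbf 0&CA&CA_\tau\end{pmatrix},\qquad \Upsilon=\begin{pmatrix}H_0A&H_0A_\tau+H_\tau A&H_\tau A_\tau\end{pmatrix}.$$
Write $\Theta=\operatorname{col}(\Psi,\Phi)$, where $\Psi$ is the first block row.

**Theorem 1** ([3, Theorem 4]). *Let $h=\tau$. There is a Structure-A observer of order $s$ that achieves asymptotic estimation, with error dynamics decoupled from the plant state, if and only if*

*(i) condition (4) holds, and*

*(ii) $\operatorname{rank}\operatorname{col}(\mu\Psi-\Upsilon,\Phi)=\operatorname{rank}(\Theta)$ whenever $\Re(\mu)\ge0$.*

*Under (i), condition (ii) is equivalent to detectability of $(U_0,V_0)$.*

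*Proof.* Taking $x=\mathbf 0$ and $u=\mathbf 0$ shows that the constant matrix $\mathcal N$ must be Hurwitz. By Lemma 2, the observer therefore exists exactly when (i) holds and $U_0+ZV_0$ is Hurwitz for some $Z$.

Assume (i) and write $\Upsilon\Theta^-=(U_0\ \ W)$. Then $\Upsilon=U_0\Psi+W\Phi$, so
$$\begin{pmatrix}\mu\Psi-\Upsilon\\ \Phi\end{pmatrix}=\begin{pmatrix}\mu I-U_0&-W\\ \mathbf 0&I\end{pmatrix}\Theta .$$
The rank falls below $\operatorname{rank}(\Theta)$ exactly when the triangular factor annihilates a nonzero vector in the range of $\Theta$, which is $\ker(I-\Theta\Theta^-)$. These vectors are precisely the $\operatorname{col}(c,\mathbf 0)$ with $c\neq\mathbf 0$, $U_0c=\mu c$ and $V_0c=\mathbf 0$. The Hautus test finishes the proof. ∎

For Structure-B, $\mathcal S=\operatorname{col}(\mathcal H,a\mathcal H,\mathcal C,a\mathcal C,\mathcal C\mathcal A)$. Thus $\Upsilon$ is unchanged, and $\Theta$ gains the second block row $(\mathbf 0\ \ H_0\ \ H_\tau)$.

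**Theorem 2** ([3, Theorem 5]). *Let $h=\tau$. If (4) holds and some $Z$ makes (5), with $k=1$, asymptotically stable, then a Structure-B observer of order $s$ achieves asymptotic estimation with error dynamics decoupled from the plant state. Such a $Z$ exists if (8) is feasible.*

*Proof.* Apply Lemmas 2 and 3 with $k=1$. ∎

## V. Existence of Functional Observers for the Case $h>\tau$

For Structure-C,
$$\mathcal S=\operatorname{col}\big(\mathcal H,\,a\mathcal H,\,b\mathcal H,\ \ \mathcal C,\,a\mathcal C,\,b\mathcal C,\,a^2\mathcal C,\,ab\,\mathcal C,\,b^2\mathcal C,\ \ \mathcal C\mathcal A,\,a\mathcal C\mathcal A,\,b\mathcal C\mathcal A\big).$$
The matrices $\Theta=[\mathcal S]$ and $\Upsilon=[\mathcal H\mathcal A]$ are, block for block, the matrices $\breve\Theta$ and $\breve\Upsilon$ of [3]. Indeed,
$$\begin{aligned}
\mathcal C\mathcal A&=aC_\tau A+bC_hA+a^2C_\tau A_\tau+ab\,C_hA_\tau,\\
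\mathcal H\mathcal A&=H_0A+a(H_0A_\tau+H_\tau A)+bH_hA+a^2H_\tau A_\tau+ab\,H_hA_\tau,
\end{aligned}$$
and multiplication by a monomial only moves coefficients to other block columns. Accordingly, the pairs $(U_j,V_j)$, $j=0,1,2$, are the pairs $(\breve N_1,\breve N_2)$, $(\breve N_{\tau_1},\breve N_{\tau_2})$, $(\breve N_{h_1},\breve N_{h_2})$ of [3]. These expansions serve only to compare notation, and the proof does not use them.

**Theorem 3** (main theorem; [3, Theorem 6]). *Let $h>\tau$, and assume that*

*(i) condition (4) holds, and*

*(ii) for some matrix $Z$, the system*
$$\dot e(t)=(U_0+ZV_0)e(t)+(U_1+ZV_1)e(t-\tau)+(U_2+ZV_2)e(t-h)$$
*is asymptotically stable.*

*Then a Structure-C observer of order $s=\operatorname{rank}(H_0\ \ H_\tau\ \ H_h)$ achieves asymptotic estimation of*
$$\eta(t)=H_0x(t)+H_\tau x(t-\tau)+H_hx(t-h),$$
*with error dynamics decoupled from the plant state. Condition (ii) holds, with $Z=S^{-1}Y$, whenever the LMI (8) is feasible for $k=2$.*

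*Proof.* Read $\mathcal N$, $\bar{\mathcal G}$ and $\mathcal M$ from (7), and set
$$\mathcal G=\bar{\mathcal G}+\mathcal N\mathcal M,\qquad \mathcal J=(\mathcal H-\mathcal M\mathcal C)B.$$
By Lemma 2, the error solves the system in (ii) for $t>2h$, whatever the initial functions and the input. Hence $e(t)\to\mathbf 0$. The last assertion is Lemma 3. ∎

*Example:* The plant of [3, Example 2] has $\mathcal A=2+a$, $B=1$, $\mathcal C=\operatorname{col}(a,b)$ and $\mathcal H=1$. For any scalars $N_\tau$ and $N_h$,
$$2+a=(2+aN_\tau+bN_h)+\begin{pmatrix}1-N_\tau&-N_h\end{pmatrix}\mathcal C .$$
So (6) vanishes with $\mathcal M=\mathbf 0$, and condition (i) follows without a rank computation. For $\tau=0.56$ and $h=1$, the values reported in [3] are $N_\tau=-2.3464$ and $N_h=0.3441$. They give $\hat\eta=w$ and
$$\dot w(t)=2w(t)-2.3464\,w(t-0.56)+0.3441\,w(t-1)+\begin{pmatrix}3.3464&-0.3441\end{pmatrix}y(t)+u(t).$$
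This observer has the same error equation as the one in [3], and it stores no past values of $y$ or $u$.

## VI. Conclusion

For linear systems with constant delays $h\ge\tau$, the existence theorems of [3] for the three observer structures follow from the identity (3), elementary linear algebra, and one evaluation of the LMI. The block matrices in the rank conditions are coefficient arrays of polynomials and need not be written out in the proof. The argument relies on the delays being constant, and time-varying delays are not covered.

## VII. Appendix: Stability of the Error System

*Proof of Lemma 3.* Let $Z=S^{-1}Y$. By the root criterion, it suffices to exclude a complex solution of (5) of the form
$$e(t)=\exp(\mu t)\,c,\qquad t\in\mathbb R,\quad c\ne\mathbf 0,\quad \Re(\mu)\ge0 .$$
Suppose that one exists. For every $W\ge0$, both $|e(t)|_W$ and $|\dot e(t)|_W$ are nondecreasing in $t$. Let $D_j=[-h_j,-h_{j-1}]$ and
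$$\xi=\operatorname{col}\Big(e(-h_0),\dots,e(-h_k),\ \frac1{\delta_1}\int_{D_1}e,\dots,\frac1{\delta_k}\int_{D_k}e,\ \dot e(0)\Big)\neq\mathbf 0 .$$
We show that $\xi^*\Omega_i\xi\ge0$ for each $i$.

1. We have $\Pi_1^{\mathsf T}\xi=\operatorname{col}\big(e(0),\int_{D_1}e,\dots,\int_{D_k}e\big)$, and $\Pi_2^{\mathsf T}\xi$ is the same expression with $\dot e=\mu e$ in place of $e$. Hence
$$\xi^*\Omega_1\xi=2\Re(\mu)\,|\Pi_1^{\mathsf T}\xi|_P^2\ge0 .$$

2. By monotonicity,
$$\xi^*\Omega_2\xi=\sum_{j=1}^k\big(|e(-h_{j-1})|_{Q_j}^2-|e(-h_j)|_{Q_j}^2\big)\ge0 .$$

3. Fix $j$ and omit it from the notation. Let $\ell$ be the affine function that rises from $-1$ to $1$ across $D$, so that $\int_D\ell=0$ and $\int_D\ell^2=\delta/3$. Put $\alpha=\sigma^{\mathsf T}\xi$ and $\beta=\rho^{\mathsf T}\xi$. Then $\int_D\dot e=\alpha$, and integration by parts gives $\int_D\ell\dot e=\beta$. Therefore
$$0\le\int_D\Big|\dot e-\frac{\alpha+3\ell\beta}{\delta}\Big|_R^2=\int_D|\dot e|_R^2-\frac{|\alpha|_R^2+3|\beta|_R^2}{\delta}.\tag{9}$$
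By monotonicity, $\int_D|\dot e|_R^2\le\delta\,|\dot e(0)|_R^2$. Summing over $j$ gives $\xi^*\Omega_3\xi\ge0$.

4. Equation (5) at $t=0$ reads $(E_1+ZE_2)\xi=\mathbf 0$. Multiplying by $S$ gives $(SE_1+YE_2)\xi=\mathbf 0$, so $\xi^*\Omega_4\xi=0$.

Thus $\xi^*\Omega\xi\ge0$, which contradicts (8). ∎

**Remark 2.** The root criterion can be replaced by an integration, in the manner of integral quadratic constraints [16]. Let $e$ be a real solution of (5) on $t\ge0$ with continuous initial function $\psi$. For $t\ge h_k$, form $\xi(t)$ as above from $e(t+\cdot)$. Then
$$\xi^{\mathsf T}\Omega_1\xi=\frac{d}{dt}|\Pi_1^{\mathsf T}\xi|_P^2,\qquad \xi^{\mathsf T}\Omega_4\xi=0 .$$
The equality in step 2 and inequality (9) remain valid. They bound $\xi^{\mathsf T}(\Omega_2+\Omega_3)\xi$ from below by sums and $\theta$-integrals of differences $f(t-\theta')-f(t-\theta)$, where $0\le\theta'\le\theta\le h_k$ and $f$ is $|e|_{Q_j}^2$ or $|\dot e|_{R_j}^2$. Since $f\ge0$, the integral of each difference over $[h_k,T]$ is at least $-\int_0^{h_k}f$.

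By Gronwall's inequality, $|e|$ and $|\dot e|$ are bounded on $[0,h_k]$ by a constant times $\sup|\psi|$. Choose $\varepsilon>0$ with $\Omega\le-\varepsilon I$. Integrating $\xi^{\mathsf T}\Omega\xi\le-\varepsilon|\xi|^2$ then gives $\int_{h_k}^\infty|\xi|^2\le\kappa\sup|\psi|^2$, with $\kappa$ independent of $\psi$. Both $e$ and $\dot e$ are blocks of $\xi$, so $|e|^2$ is integrable and its derivative is at most $|\xi|^2$ in absolute value. Hence $|e(t)|^2\le\int_t^\infty|\xi|^2$ for $t\ge h_k$, which proves both stability and convergence to zero.
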